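\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\xs}{x^{\ast}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\NMR}{\mathrm{NMR}}

\title{On the parameter-free acceleration of the extended randomized multiple row method for linear least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

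\begin{document}
\maketitle

\begin{abstract}
Randomized multiple row (block Kaczmarz) methods obtain their step sizes from orthogonal projections and need no tuning, but their iteration bounds are quadratic in the condition number. We show that orthogonal projections alone can accelerate them. For a consistent system and any unbiased sampling of the residual with finite relative variance, two additional projections per iteration give the standard bound of tuned accelerated Kaczmarz methods, up to an absolute constant. Only the target accuracy has to be supplied. A nested version remembers logarithmically many equations and has no numerical parameter at all. Up to logarithmic factors, its bound is never larger than the accelerated one and can be polynomially smaller. Its extension converges in the mean square to the minimum-norm least-squares solution of an arbitrary system. With residual-weighted or Gaussian sampling, or with uniform sampling after randomized Hadamard transforms, it needs $\sum_i\sigma_i/\smin$ samples up to logarithmic factors, whereas the bound for the randomized extended Kaczmarz method is $\sum_i(\sigma_i/\smin)^2$. We also exhibit a system on which the existing minimal-error momentum method, with single rows, does not accelerate. All results are for exact arithmetic.
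\end{abstract}

\section{Introduction}
Tomographic reconstruction and spline fitting lead to linear systems
\begin{equation}\label{eq:sys}
 Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
that are so large that one prefers to touch only a few rows or columns at a time. We assume $A\ne0$ and impose no condition on shape, rank or consistency. Write $b=b_R+b_N$, where $b_R$ lies in the range $\Rc(A)$ and $A^Tb_N=0$. The goal is the minimum-norm least-squares solution $\xs=A^\dag b$. The nonzero singular values of $A$ are $\sigma_1\ge\sigma_2\ge\dots\ge\smin$. We write $\|\cdot\|$ for the $2$-norm, $\|A\|_F$ for the Frobenius norm and $\|A\|_*=\sum_i\sigma_i$ for the nuclear norm.

For consistent systems, the randomized Kaczmarz method gains one digit in $O(\|A\|_F^2/\smin^2)$ row operations \cite{SV}. The randomized extended Kaczmarz method \cite{ZF} reaches $\xs$ at the same rate, by removing $b_N$ with a second iteration on $A^Ty=0$. Averaged block versions \cite{DSS,Nec} avoid pseudoinverses of blocks. In the randomized multiple row (RMR) method and its extension (ERMR) of Wu, Liu, Wang and Zuo \cite{WLWZ}, every update is a Petrov--Galerkin step
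\begin{equation}\label{eq:PG}
 x^{(k+1)}=x^{(k)}+\frac{\eta_k^T(b-Ax^{(k)})}{\|A^T\eta_k\|^2}A^T\eta_k ,
\end{equation}
where $\eta_k$ is the residual restricted to a random block of rows. There is no step size to choose, but the iteration bound remains proportional to $\smin^{-2}$.

Nesterov acceleration lowers this dependence to $\smin^{-1}$. For single rows it needs $O(\sqrt m\,\|A\|_F/\smin)$ iterations per digit \cite{LS,LW}, or $O(\sum_i\|A_{i,:}\|/\smin)$ with suitable probabilities \cite{AQRY}. For general sketch-and-project methods \cite{GR} it needs $O(\sqrt{\nu/\mu})$ iterations per digit, where $\mu$ and $\nu$ are spectral constants of the sketch distribution \cite{GHRS,Tu}. These algorithms take $\smin$, or $\mu$ and $\nu$, as input. Restart schedules can replace the knowledge of $\smin$ at a logarithmic cost \cite{FQ}, and recent solvers adjust the momentum at run time by heuristics \cite{DNRY,GD}.

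The conjugate gradient method has no such difficulty, and it is natural to ask for a randomized counterpart; see \cite{BCW,ZHSX2}. The existing candidates minimize the error over the plane spanned by the new direction and the previous step \cite{LoW,ZHSX1}, and ERMR was generalized in this way in \cite{ZHSX2}. They need no parameters. As far as we know, however, the a priori rates proved for them are those of the methods without momentum.

Other work obtains finer dependence on the spectrum by using spectral information. The quantity $\|A\|_*/\smin$ appears for a tuned heavy ball method with Gaussian directions \cite{YYFL}, and Yarotsky \cite{Yar} designs momenta for power-law spectra. For dense matrices, Derezi\'nski and Sidford \cite{DS} obtain still better averages of the singular values from a stored chain of sketched and regularized preconditioners. We do not improve their flop count for dense matrices. Our subject is methods that sample rows and keep a few vectors.

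In this work we construct such methods from orthogonal projections alone. The results are as follows.
\begin{itemize}
\item Adding two one-dimensional projections to \eqref{eq:PG} gives, for consistent systems, the accelerated bounds above up to an absolute constant. Neither $\smin$ nor $\mu$ nor $\nu$ is used, and there are no restarts (Theorem~\ref{thm:AMR} and Remark~\ref{rem:SP}).
\item A nested method without any numerical parameter solves the general problem \eqref{eq:sys}. For Gaussian or residual-weighted sampling, and for uniform sampling after a random rotation, it needs $\|A\|_*/\smin$ samples up to logarithmic factors (Lemma~\ref{lem:samplers} and Theorems~\ref{thm:ENMR} and~\ref{thm:count}). This is the termwise square root of the Kaczmarz bound. With fixed blocks, the work per sampled nonzero is polylogarithmic (Theorem~\ref{thm:flops}).
\item The two-term recurrence of \cite{LoW,ZHSX1} does not accelerate in general. On one system it needs order $n^3$ single-row steps, where ours needs order $n^2$ (Proposition~\ref{prop:neg}).
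\end{itemize}

Several ingredients have deterministic precedents. Keeping a gradient orthogonal to a weighted sum of earlier gradients is an idea of Nemirovski; see \cite{NZ}. Averaging iterates with orthogonal residuals is residual smoothing \cite{ZW}. Minimizing the error along an accumulated displacement is due to Gearhart and Koshy \cite{GK}. Choosing a friction parameter from the target accuracy appears in \cite{ADR}. The main new ingredients are the nesting of sampled equations and the estimate \eqref{eq:cross}, which controls the sampling error without losing a constant factor at each level.

Section~\ref{sec:prep} introduces projections, samplers and the first method. Section~\ref{sec:main} presents and analyzes the nested method. Section~\ref{sec:ex} contains examples and Section~\ref{sec:con} concludes. The proofs for Section~\ref{sec:prep} are in the Appendix.

\section{Preparation}\label{sec:prep}
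In this section $Ax=b$ is consistent and $\xo$ is the solution nearest to the initial vector. All points considered lie in $\xo+\Rc(A^T)$, so that
\begin{equation}\label{eq:errres}
 \|b-Ax\|\ge\smin\|x-\xo\|.
\end{equation}
For a subspace $\Vc\subseteq\Rc(A^T)$ with orthogonal projector $\Pi_\Vc$, put
\[
 \Pc(x,\Vc)=x+\Pi_\Vc(\xo-x).
\]
The point $x^+=\Pc(x,\Vc)$ is the point of $x+\Vc$ nearest to $\xo$. It satisfies
\begin{equation}\label{eq:pyth}
 x^+-\xo\perp\Vc,\qquad \|x-\xo\|^2-\|x^+-\xo\|^2=\|x^+-x\|^2 .
\end{equation}
Step \eqref{eq:PG} is the case $\Vc=\spn\{A^T\eta_k\}$.

These projections can be computed without knowing $\xo$. Call $v\in\Rc(A^T)$ \emph{known} if the number $v^T\xo$ is available. Every $A^T\eta$ is known, because $(A^T\eta)^T\xo=\eta^Tb$, and so is every linear combination of known vectors. If $\Vc$ is spanned by known vectors, then Gram--Schmidt orthogonalization gives $\Pc(x,\Vc)$, and $\Pc(x,\Vc)-x$ is known. Hence the difference of any two points produced below is known, at the price of one extra scalar per stored vector.

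A \emph{sampler} for $A$ assigns to each residual $r\in\Rc(A)$ a random vector $\eta\in\R^m$ with $\E\eta=r$. One realization is a \emph{draw at $r$}, and every draw uses fresh randomness. Let $G=(AA^T)^{1/2}$, with the convention $G^0=AA^\dag$. For $a=0,1,2$, let $\theta_a$ be the smallest constant such that
\begin{equation}\label{eq:theta}
 \E\,[\eta^TG^a\eta]\le\theta_a\|r\|^2\qquad\text{for all } r\in\Rc(A).
\end{equation}
We assume that these constants are finite. We also let $\Theta$ denote any positive constant such that, with $0/0=0$,
\begin{equation}\label{eq:Theta}
 \E\,\|G^0\eta\|^2\le\Theta^2\;\E\,\frac{(\eta^Tr)^2}{\|A^T\eta\|^2}\qquad\text{for all } r\in\Rc(A).
\end{equation}
The quotient in \eqref{eq:Theta} is the decrease of the squared error in step \eqref{eq:PG}. None of these constants is used by the algorithms.

\begin{lemma}\label{lem:basic}
Every sampler satisfies
\begin{equation}\label{eq:decr}
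 \E\,\frac{(\eta^Tr)^2}{\|A^T\eta\|^2}\ge\frac{\|r\|^2}{\theta_2}
\end{equation}
and $\|A\|\le\sqrt{\theta_2}\le\theta_1\le\sqrt{\theta_0\theta_2}\le\theta_2/\smin$. One may take $\Theta=\sqrt{\theta_0\theta_2}$, and every $\Theta$ satisfying \eqref{eq:Theta} is at least $\smin$.
\end{lemma}

The next lemma covers the samplers of RMR \cite{WLWZ}, of the Gaussian Kaczmarz method \cite{GR} and of residual-weighted Kaczmarz methods \cite{BW,Ste}. We write $e_i$ for the $i$th coordinate vector.

\begin{lemma}\label{lem:samplers}
The following rules define samplers with the stated constants.
\begin{enumerate}
\item[\rm(a)] {\rm Block sampler.} Given a partition $\{\Ic_i\}_{i=1}^s$ of the rows and probabilities $p_i>0$, let $\eta=p_i^{-1}\sum_{j\in\Ic_i}r_je_j$ with probability $p_i$. Then
\[
 \theta_a\le\max_i\frac{\|(G^a)_{\Ic_i,\Ic_i}\|}{p_i}\le\max_i\frac{\|A_{\Ic_i,:}\|^a}{p_i},
\]
and one may take $\Theta=\max_i\|A_{\Ic_i,:}\|/p_i$.
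\item[\rm(b)] {\rm Gaussian sampler.} Let $\eta=(g^Tr)g$ with $g$ standard normal. Then $\theta_a\le3\sum_i\sigma_i^a$.
\item[\rm(c)] {\rm Residual-weighted sampler.} Let $\eta=(\|r\|^2/r_i)e_i$ with probability $r_i^2/\|r\|^2$, and $\eta=0$ if $r=0$. Then $\theta_a\le\sum_i\sigma_i^a$.
\item[\rm(d)] {\rm Uniform sampler after a rotation.} Let $m$ be a power of two, and let $Q$ be the orthogonal Walsh--Hadamard matrix with its columns multiplied by independent random signs. With probability at least $1-\delta$ over $Q$, uniform sampling of single rows of $QA$ has $\theta_1\le4\ln(2m/\delta)\|A\|_*$.
\end{enumerate}
\end{lemma}

By \eqref{eq:errres} and \eqref{eq:decr}, iteration \eqref{eq:PG} gains a digit in $O(\theta_2/\smin^2)$ draws. Algorithm~\ref{alg:AMR}, the accelerated multiple row (AMR) method, reduces this to $O(\sqrt{\theta_0\theta_2}/\smin)$. It keeps a weighted average $z^{(k)}$ of the iterates and a weighted average $v^{(k)}$ of the search directions.

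\begin{algorithm}[htb]
\caption{The \textbf{AMR} method for a consistent system $Ax=b$.}\label{alg:AMR}
\begin{algorithmic}[1]
\Require a sampler, an initial vector $x^{(0)}$, and an integer $h\ge1$.
\State set $z^{(-1)}=x^{(0)}$ and $v^{(-1)}=0$;
\For{$k=0,1,2,\dots$}
\State draw $\eta_k$ at $b-Ax^{(k)}$ and set $t_k=h/(k+h)$;
\State $z^{(k)}=(1-t_k)z^{(k-1)}+t_kx^{(k)}$ and $v^{(k)}=(1-t_k)v^{(k-1)}+t_kA^T\eta_k$;
\State $x'=\Pc(x^{(k)},\spn\{A^T\eta_k\})$;
\State $x''=\Pc(x',\spn\{z^{(k)}-x'\})$;
\State $x^{(k+1)}=\Pc(x'',\spn\{v^{(k)}\})$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:AMR}
For a consistent system, the error $\|x^{(k)}-\xo\|$ of Algorithm~\ref{alg:AMR} never increases, and for all $k\ge1$,
\[
 \E\,\|x^{(k)}-\xo\|^2\le\Big(\frac{4h\,\Theta}{k\,\smin}\Big)^{h}\|x^{(0)}-\xo\|^2 .
\]
In particular, if $0<\varepsilon<1$ and $h=\lceil\ln(1/\varepsilon)\rceil$, the factor on the right is at most $\varepsilon$ once $k\ge11h\,\Theta/\smin$.
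\end{theorem}

For single rows, Lemma~\ref{lem:samplers}(a) with $p_i$ proportional to $\|A_{i,:}\|$ gives $\Theta=\sum_i\|A_{i,:}\|\le\sqrt m\,\|A\|_F$; zero rows are discarded.

\begin{remark}\label{rem:SP}
Projective block methods are covered too. Let $P$ be the random orthogonal projector of a sketch-and-project method, and assume that $\bar P=\E P$ has range $\Rc(A^T)$. The vector $P(\xo-x)$ is known, so it can replace $A^T\eta$. This amounts to running the algorithm for the matrix $\bar P^{1/2}$ with the sampler $\eta=(\bar P^{1/2})^\dag P(\xo-x)$. For that matrix $\smin^2=\mu$, the smallest nonzero eigenvalue of $\bar P$. Also $\theta_2=1$, and $\theta_0=\nu$, the least constant with $\E[P\bar P^\dag P]\preceq\nu\bar P$. Theorem~\ref{thm:AMR} therefore gives $11h\sqrt{\nu/\mu}$ iterations.
\end{remark}

\section{The extended nested multiple row method}\label{sec:main}
We now remove the parameter $h$ and replace $\sqrt{\theta_0\theta_2}$ by the smaller constant $\theta_1$, at the price of logarithmic factors.

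Suppose that two points have orthogonal residuals of norm $1$. Their midpoint then has squared residual $1/2$. Orthogonality can be imposed by adding one equation to those that the second point must satisfy. We impose it only approximately, through a sampled equation, and repeat the construction on all dyadic time scales.

\subsection{The proposed method}
Algorithm~\ref{alg:NMR} is the nested multiple row (NMR) cycle for a consistent system. Its input is a level $\ell$ and an \emph{admissible pair} $(x,\Vc)$. This means that $\Vc$ is spanned by known vectors and that $x-\xo$ lies in $\Rc(A^T)$ and is orthogonal to $\Vc$. Thus $\Vc$ represents the equations currently remembered. The cycle returns a new iterate $x^+$ and an averaged point $z$.

\begin{algorithm}[htb]
\caption{The cycle $(x^+,z)=\NMR(\ell,x,\Vc)$ for a consistent system $Ax=b$.}\label{alg:NMR}
\begin{algorithmic}[1]
\If{$\ell=0$}
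\State draw $\eta$ at $b-Ax$;
\State $z=x$ and $x^+=\Pc(x,\Vc+\spn\{A^T\eta\})$;
\Else
\State $(x_1,z_1)=\NMR(\ell-1,x,\Vc)$;
\State let $\eta$ be the mean of $2^{\ell-1}$ independent draws at $b-Az_1$;
\State $\Vc'=\Vc+\spn\{A^T\eta\}$ and $x_1'=\Pc(x_1,\Vc')$;
\State $(x_2,z_2)=\NMR(\ell-1,x_1',\Vc')$;
\State $z=(z_1+z_2)/2$ and $x^+=\Pc(x,\spn\{x_2-x,\,z-x\})$;
\EndIf
\end{algorithmic}
\end{algorithm}

For a general system we alternate between $A^Ty=0$ and $Ax=b-y$, as in \cite{WLWZ,ZF}, and raise the level by one each time. This gives the extended method (ENMR) of Algorithm~\ref{alg:ENMR}.

\begin{algorithm}[htb]
\caption{The \textbf{ENMR} method for an arbitrary system $Ax=b$.}\label{alg:ENMR}
\begin{algorithmic}[1]
\Require samplers for $A$ and $A^T$, $x^{(0)}\in\Rc(A^T)$, and $y^{(0)}\in b+\Rc(A)$.
\For{$k=0,1,2,\dots$}
\State let $y^{(k+1)}$ be the first output of $\NMR(k,y^{(k)},\{0\})$ for $A^Ty=0$;
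\State let $x^{(k+1)}$ be the first output of $\NMR(k,x^{(k)},\{0\})$ for $Ax=b-y^{(k+1)}$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
At level $0$ with $\Vc=\{0\}$ and the block sampler, the cycle is one RMR step. The row convergence factor in \cite{WLWZ} is $\rho_1=1-\smin^2/\max_i(\|A_{\Ic_i,:}\|^2/p_i)$, where $p_i=\|A_{\Ic_i,:}\|_F^2/\|A\|_F^2$. If the $s$ blocks have equal Frobenius norms, Lemmas~\ref{lem:basic} and~\ref{lem:samplers} give $\theta_1/\smin\le\sqrt{s/(1-\rho_1)}$. This quantity will replace $1/(1-\rho_1)$. The same holds for the columns.
\end{remark}

\subsection{Convergence analysis}
For a cycle with input $x$ and output $x^+$, write
\[
 \Delta=\|x-\xo\|^2-\|x^+-\xo\|^2 .
\]
At a positive level, put also
\[
 \Delta_1=\|x-\xo\|^2-\|x_1-\xo\|^2,\qquad
 \Delta_2=\|x_1-\xo\|^2-\|x_2-\xo\|^2 .
\]
The first lemma holds for every outcome of the draws.

\begin{lemma}\label{lem:geom}
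Let $(x,\Vc)$ be admissible and $(x^+,z)=\NMR(\ell,x,\Vc)$. Then
\begin{enumerate}
\item[\rm(i)] $(x^+,\Vc)$ and $(z,\Vc)$ are admissible;
\item[\rm(ii)] $\|x^+-x\|^2=\Delta$ and $\|x^+-\xo\|\le\|z-\xo\|$;
\item[\rm(iii)] $\|z-x\|^2\le2\Delta$;
\item[\rm(iv)] if $\ell\ge1$, then $\Delta_1+\Delta_2\le\Delta$ and $\|z_2-x_1\|^2\le2\Delta_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell=0$ the claims follow from \eqref{eq:pyth} and $z=x$. Let $\ell\ge1$ and assume them for $\ell-1$. The pair $(x_1',\Vc')$ is admissible by \eqref{eq:pyth}, so the hypothesis applies to both inner cycles. Since $\Vc\subseteq\Vc'$, the errors of $x$, $z_1$, $z_2$ and $x_2$ lie in $\Rc(A^T)\cap\Vc^\perp$. The point $x^+$ is the point nearest to $\xo$ in the affine hull of $x$, $x_2$ and $z$. Together with \eqref{eq:pyth}, this gives (i), (ii) and $\Delta_1+\Delta_2\le\Delta$.

Next, $x_1'-x_1$ lies in $\Vc'$, whereas $z_2-x_1'$ is orthogonal to $\Vc'$. By (iii) for the second inner cycle and by \eqref{eq:pyth},
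\begin{align*}
 \|z_2-x_1\|^2&=\|z_2-x_1'\|^2+\|x_1'-x_1\|^2\\
 &\le2\big(\|x_1'-\xo\|^2-\|x_2-\xo\|^2\big)+\big(\|x_1-\xo\|^2-\|x_1'-\xo\|^2\big)\le2\Delta_2 .
\end{align*}
This proves (iv). Finally, $2(z-x)=(z_1-x)+(x_1-x)+(z_2-x_1)$, so
\[
 2\|z-x\|\le(\sqrt2+1)\sqrt{\Delta_1}+\sqrt2\sqrt{\Delta_2}
 \le\sqrt{(5+2\sqrt2)(\Delta_1+\Delta_2)}\le\sqrt{8\Delta},
\]
which is (iii).
\end{proof}

Let $K$ be the smallest power of two, $K=2^j$ with $j\ge0$, such that
\begin{equation}\label{eq:K}
 2^j\ge(1+j/2)^2\,\frac{\theta_1}{\smin}.
\end{equation}

\begin{theorem}\label{thm:NMR}
Let $Ax=b$ be consistent, let $(x,\Vc)$ be admissible, and let $(x^+,z)=\NMR(\ell,x,\Vc)$. Then
\begin{equation}\label{eq:res}
 \E\,\|b-Az\|^2\le\lambda_\ell^2\;\E\Delta,\qquad \lambda_\ell=2^{-\ell}(1+\ell/2)^2\,\theta_1,
\end{equation}
and
\begin{equation}\label{eq:lin}
 \E\,\|x^+-\xo\|^2\le2^{-\lfloor2^\ell/K\rfloor}\,\|x-\xo\|^2 .
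\end{equation}
Moreover, $K\le2(\theta_1/\smin)\log_2^2(5\theta_1/\smin)$.
\end{theorem}

\begin{proof}
We prove \eqref{eq:res} by induction on $\ell$, for all admissible pairs. At level $0$, the decrease $\Delta$ is at least that of step \eqref{eq:PG}. Hence $\|b-Az\|^2\le\theta_2\,\E\Delta\le\theta_1^2\,\E\Delta$ by Lemma~\ref{lem:basic}.

Assume \eqref{eq:res} at level $\ell$, and consider a cycle of level $\ell+1$. Write $\lambda=\lambda_\ell$, and put $r_i=b-Az_i$ and $D_i=\E\Delta_i$ for $i=1,2$. Apply the hypothesis to the first inner cycle, and conditionally on its input to the second. The decrease in the second is at most $\Delta_2$, so
\begin{equation}\label{eq:IH}
 \E\,\|r_i\|^2\le\lambda^2D_i,\qquad i=1,2.
\end{equation}
Since $z_2-\xo\perp\Vc'$ and $A^T\eta\in\Vc'$, we have $\eta^Tr_2=0$. In terms of the sampling error $\xi=\eta-r_1$, this gives
\begin{equation}\label{eq:expand}
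 4\|b-Az\|^2=\|r_1+r_2\|^2=\|r_1\|^2+\|r_2\|^2-2\,\xi^Tr_2 .
\end{equation}

The vector $r_2$ depends on $\xi$, so the last term need not have mean zero. Let $\Pi$ be the orthogonal projector onto the eigenvectors of $G$ with eigenvalues greater than $\lambda$, and put
\[
 u=r_2-(I-\Pi)(b-Ax_1)=\Pi r_2+(I-\Pi)A(x_1-z_2).
\]
Given the first inner cycle, $x_1$ is fixed and $\xi$ has mean zero. Therefore $\E[\xi^Tr_2]=\E[\xi^Tu]$. Since $u\in\Rc(A)$, the Cauchy--Schwarz inequality yields
\[
 \big|\E[\xi^Tr_2]\big|^2\le
 \underbrace{\E\,[\xi^TG\xi]}_{\textbf{Term 1}}\cdot\underbrace{\E\,[u^TG^\dag u]}_{\textbf{Term 2}} .
\]

\textbf{Term 1.} Given the first inner cycle, $\xi$ is the mean of $2^\ell$ independent centered draws. By \eqref{eq:theta} and \eqref{eq:IH},
\[
 \E\,[\xi^TG\xi]\le2^{-\ell}\theta_1\,\E\|r_1\|^2\le2^{-\ell}\theta_1\lambda^2D_1 .
\]

\textbf{Term 2.} The two parts of $u$ lie in complementary spectral subspaces of $G$. The singular value decomposition gives $\Pi G^\dag\Pi\preceq\lambda^{-1}I$ and $A^T(I-\Pi)G^\dag(I-\Pi)A\preceq\lambda I$. By \eqref{eq:IH} and Lemma~\ref{lem:geom}(iv),
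\[
 \E\,[u^TG^\dag u]\le\lambda^{-1}\E\|r_2\|^2+\lambda\,\E\|x_1-z_2\|^2\le3\lambda D_2 .
\]

Put $a=1+\ell/2$, so that $2^{-\ell}\theta_1=\lambda/a^2$. The two estimates give
\begin{equation}\label{eq:cross}
 2\,\big|\E[\xi^Tr_2]\big|\le\frac{2\sqrt3\,\lambda^2}{a}\sqrt{D_1D_2}\le\frac{\sqrt3\,\lambda^2}{a}(D_1+D_2).
\end{equation}
Insert \eqref{eq:IH} and \eqref{eq:cross} into \eqref{eq:expand} and use $D_1+D_2\le\E\Delta$. We obtain
\[
 \E\,\|b-Az\|^2\le\frac{\lambda^2}{4}\Big(1+\frac{\sqrt3}{a}\Big)\E\Delta
 \le\frac{\lambda^2}{4}\Big(1+\frac1{2a}\Big)^4\E\Delta=\lambda_{\ell+1}^2\,\E\Delta .
\]
This completes the induction.

We turn to \eqref{eq:lin}. For $2^\ell<K$ it follows from $\Delta\ge0$. For $2^\ell=K$ we have $\lambda_\ell\le\smin$. Lemma~\ref{lem:geom}(ii), \eqref{eq:errres} and \eqref{eq:res} then give
\[
 \E\|x^+-\xo\|^2\le\E\|z-\xo\|^2\le\E\Delta=\|x-\xo\|^2-\E\|x^+-\xo\|^2 ,
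\]
which is the factor $1/2$. A cycle of the next level consists of two consecutive cycles and of projections that do not increase the error. Thus each further level squares the factor, and \eqref{eq:lin} follows.

For the bound on $K$, put $\kappa=\theta_1/\smin\ge1$. We may assume $K=2^{j+1}$ with $j\ge0$. Then \eqref{eq:K} fails for $j$. Since $(1+j/2)^2\le\frac94 2^{j/2}$ for integers $j\ge0$, it follows that $2^{j/2}<9\kappa/4$. Hence $K<2\kappa(1+j/2)^2<2\kappa\log_2^2(5\kappa)$.
\end{proof}

The algorithm never has to identify the level $\log_2K$, because every cycle of a higher level contains cycles of that level. From now on, $K$ is the larger of the two numbers \eqref{eq:K} for the samplers of $A$ and $A^T$.

\begin{theorem}\label{thm:ENMR}
For any system $Ax=b$, consistent or not and of any rank, the iterates of Algorithm~\ref{alg:ENMR} satisfy
\[
 \E\,\|x^{(k)}-\xs\|^2\le2^{\,1-2^k/K}\Big(\|x^{(0)}-\xs\|+\frac{2k}{\smin}\|y^{(0)}-b_N\|\Big)^2 .
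\]
Computing $x^{(k)}$ takes $k2^k$ draws.
\end{theorem}

\begin{proof}
By induction, $y^{(k)}\in b+\Rc(A)$ and $x^{(k)}\in\Rc(A^T)$. Hence the solution of $A^Ty=0$ nearest to $y^{(k)}$ is $b_N$. Also, $Ax=b-y^{(k+1)}$ is consistent, and its solution nearest to $x^{(k)}$ is $\hat x=A^\dag(b-y^{(k+1)})$. This solution satisfies $\|\hat x-\xs\|\le\|y^{(k+1)}-b_N\|/\smin$. Define
\[
 \alpha_k=2^{-\lfloor2^k/K\rfloor/2},\quad
 X_k=\big(\E\|x^{(k)}-\xs\|^2\big)^{1/2},\quad
 Y_k=\smin^{-1}\big(\E\|y^{(k)}-b_N\|^2\big)^{1/2}.
\]
By \eqref{eq:lin}, $Y_{k+1}\le\alpha_kY_k$ and $\E\|x^{(k+1)}-\hat x\|^2\le\alpha_k^2\,\E\|x^{(k)}-\hat x\|^2$. Minkowski's inequality gives
\[
 X_{k+1}\le\alpha_k(X_k+Y_{k+1})+Y_{k+1}\le\alpha_k(X_k+2Y_k).
\]
Consequently $X_k\le\alpha_0\cdots\alpha_{k-1}(X_0+2kY_0)$. Since $K$ is a power of two, $\sum_{j<k}\lfloor2^j/K\rfloor\ge2^k/K-1$, and the bound follows.

The number $c_\ell$ of draws in a cycle satisfies $c_0=1$ and $c_{\ell+1}=2c_\ell+2^\ell$. Thus $c_\ell=2^\ell(1+\ell/2)$ and $2\sum_{\ell<k}c_\ell=k2^k$.
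\end{proof}

\subsection{Computational complexity}
We first count draws and then arithmetic operations.

\begin{theorem}\label{thm:count}
Run Algorithm~\ref{alg:ENMR} from $x^{(0)}=0$ and $y^{(0)}=b$. For $\varepsilon,\delta\in(0,1)$, put $T=2K\log_2\big(82K^4/(\varepsilon\delta)\big)$. If $2^k\ge T$, then
\[
 \mathbb{P}\big[\|x^{(k)}-\xs\|^2\le\varepsilon\|\xs\|^2\big]\ge1-\delta .
\]
The first such $k$ is reached within $2T\log_2(2T)$ draws. For Gaussian or residual-weighted samplers, this number is
\[
 O\Big(\frac{\|A\|_*}{\smin}\,\log^4\frac{2\|A\|_*}{\smin\,\varepsilon\delta}\Big).
\]
\end{theorem}

\begin{proof}
We have $\|y^{(0)}-b_N\|=\|A\xs\|\le\theta_1\|\xs\|\le K\smin\|\xs\|$. Put $t=2^k/K$, so that $1+2kK\le3tK^2$. Since $t^22^{-t/2}\le4.51$, Theorem~\ref{thm:ENMR} gives
\[
 \E\|x^{(k)}-\xs\|^2\le18t^22^{-t}K^4\|\xs\|^2\le82K^42^{-t/2}\|\xs\|^2\le\varepsilon\delta\|\xs\|^2 .
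\]
Markov's inequality proves the first claim. The first $k$ with $2^k\ge T$ has $2^k<2T$, which proves the second. The third follows from Lemma~\ref{lem:samplers}(b), (c) and the bound on $K$.
\end{proof}

Uniform sampling of single rows and columns achieves the same count for every matrix, up to further logarithmic factors in $mn/\delta$. Pad $A$ and $b$ with zeros, and replace them by $Q_1AQ_2^T$ and $Q_1b$, with $Q_1$ and $Q_2$ as in Lemma~\ref{lem:samplers}(d). This costs $O(mn\log(mn))$ operations and changes the solution to $Q_2\xs$.

\begin{theorem}\label{thm:flops}
The first $k\ge1$ iterations of Algorithm~\ref{alg:ENMR} can be carried out with $O(k(m+n))$ working storage and with the following costs.
\begin{enumerate}
\item[\rm(a)] Apart from drawing $\eta$ and multiplying it into the matrix and the right-hand side, the work is $O(m+n)$ per draw on average. If $AA^T$ and $A^TA$ are stored, as assumed in {\rm\cite{WLWZ}}, the total work with residual-weighted samplers is also $O(m+n)$ per draw.
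\item[\rm(b)] With block samplers, and without $AA^T$ or $A^TA$, the total work is $O(k^2(Z+m+n))$. Here $Z$ is the sum, over all draws, of the number of indices and the number of nonzero entries in the drawn block.
\end{enumerate}
\end{theorem}

\begin{proof}
By symmetry, consider a row cycle of level less than $k$. At most $k$ nested cycles are active at a time, each holds $O(1)$ vectors, and $\dim\Vc\le k$.

(a) Keep an orthogonal basis of $\Vc$ on a stack. Outside its inner cycles and draws, each cycle then costs $O(kn)$. There are $O(2^k)$ cycles in all and $k2^k$ draws. For the residual-weighted sampler, store $Av$ with every vector $v$. This makes all residuals available. A draw of row $i$ only requires $A^Te_i$ and $AA^Te_i$.

(b) Represent each point as the starting point $x^{\rm in}$ of the outermost cycle plus a linear combination of $O(k)$ stored vectors. Each active cycle owns its vector $A^T\eta$ and the vectors handed to it by its finished inner cycles. When it finishes, it combines the vectors that it owns into two vectors, one for $x^+$ and one for $z$, and hands these to its parent. The remaining parts of $x^+$ and $z$ are recorded as coefficients. Thus a cycle owns at most five vectors, and they are combinations of the rows drawn during that cycle.

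Store each vector in an array of length $n$, together with a list of its support. Maintain the Gram matrix of the stored vectors and their inner products with $\xo-x^{\rm in}$. A new vector then costs $O(k)$ operations per element of its support, and a block residual costs $O(k)$ per index and nonzero entry. Orthogonalizations and projections act on coefficient vectors and cost $O(k^2)$ each.

A cycle whose draws, including those of its inner cycles, contribute $Z'\ge1$ to $Z$ therefore costs $O(kZ'+k^2)$ outside its inner cycles. Every draw belongs to at most $k$ cycles, and the number of cycles is at most $Z$. The sum is $O(k^2Z)$. Allocating arrays and forming the outputs costs $O(k(m+n))$ per iteration.
\end{proof}

\section{Examples}\label{sec:ex}
The examples in this section are analytical. The first two compare bounds, and the third proves a separation between algorithms.

\subsection{Decaying spectra}
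\begin{example}
Let $m=n$ and $\sigma_i=1/i$, and let the left singular vectors form an orthogonal Hadamard matrix. Then the rows have equal norms and $G$ has constant diagonal. Uniform sampling of single rows therefore has $\theta_1\le\|A\|_*$. The bounds on the number of rows per digit for a consistent system have the following orders.
\begin{center}
\begin{tabular}{lll}
\hline
Method & Numerical input & Rows per digit\\
\hline
RMR with single rows & none & $n^2$\\
Accelerated Kaczmarz \cite{AQRY,LS,LW} & $\smin$ & $n^{3/2}$\\
Algorithm~\ref{alg:AMR} & target accuracy & $n^{3/2}$\\
Algorithm~\ref{alg:NMR} at increasing levels & none & $n$, up to logarithms\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
Let $2d\le n$, and let $F_{ij}=\max\{0,1-\operatorname{dist}(i,j)/d\}$, where $\operatorname{dist}$ is the cyclic distance. This blurring matrix is positive semidefinite, since $F=BB^T/d$ for a circulant $B$ with $d$ consecutive ones per row. Let $A=(I+F)S$, where $S$ is any signed permutation matrix. Then $1\le\smin\le2$, and $(AA^T)^{1/2}$ and $(A^TA)^{1/2}$ have diagonal entries $2$. Uniform sampling has $\theta_1\le2n$ for both rows and columns. By Theorems~\ref{thm:count} and~\ref{thm:flops}(b), ENMR solves the system in $O(nd)$ operations up to logarithmic factors, which is the order of the number of nonzeros. The corresponding bounds are $nd^2$ for the Kaczmarz method and $nd^{3/2}$ for its accelerated version.
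\end{example}

\subsection{The two-term recurrence}
Let $n\ge6$, let $A$ have the rows $a_i^T=(e_i-e_{i+1})^T$ with indices modulo $n$, and let $b=0$. Sample single rows uniformly. Start from the unit vector $\phi$ with entries $\phi_j=\sqrt{2/n}\cos(2\pi j/n)$, so that $\xo=0$. Here $\smin=2\sin(\pi/n)\ge4/n$, and we may take $\Theta=\sqrt2\,n$. Algorithm~\ref{alg:AMR} therefore reaches mean squared error $e^{-h}$ within $4hn^2$ iterations.

The minimal-error momentum recurrence \cite{LoW,ZHSX1} is
\begin{equation}\label{eq:two}
 x^{(k+1)}=\Pc\big(x^{(k)},\spn\{a_{i_k},d_{k-1}\}\big),\qquad d_k=x^{(k+1)}-x^{(k)},\quad d_{-1}=0 .
\end{equation}

\begin{proposition}\label{prop:neg}
For this system and initial vector, with independent uniform indices $i_k$, iteration \eqref{eq:two} satisfies $\|x^{(k)}\|\ge1/2$ for all $k\le n^3/3200$, with probability at least $1-1/(8n)$.
\end{proposition}

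\begin{proof}
Let $S_{-1}=\emptyset$. Put $S_k=S_{k-1}\cup\{i_k,i_k+1\}$ if these two sets meet, and $S_k=\{i_k,i_k+1\}$ otherwise. Each $S_k$ is an arc of the cycle. We claim that it contains the support of $d_k$. In the first case this is clear by induction. In the second case $a_{i_k}\perp d_{k-1}$, and $x^{(k)}\perp d_{k-1}$ by \eqref{eq:pyth}, so $d_k$ is a multiple of $a_{i_k}$.

An arc of $j$ sites meets at most $j+1$ rows. To reach six sites, an arc of two sites must be met four times in a row, which has probability at most $3\cdot4\cdot5\cdot6/n^4$. By a union bound, with probability at least $1-1/(8n)$, all arcs in the first $\lfloor n^3/3200\rfloor$ steps have at most five sites. Assume this event.

The entries of $d_j$ sum to zero, and neighboring entries of $\phi$ differ by at most $2\sqrt2\,\pi n^{-3/2}$. Subtracting from $\phi$ its value at the center of a five-site arc containing $S_j$ gives $(\phi^Td_j)^2\le800\,n^{-3}\|d_j\|^2$. By \eqref{eq:pyth}, $\sum_j\|d_j\|^2\le1$. Hence
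\[
 |\phi^Tx^{(k)}-1|\le\sum_{j<k}|\phi^Td_j|\le\sqrt{800k/n^3}\le1/2 ,
\]
and the claim follows.
\end{proof}

\section{Conclusions}\label{sec:con}
The multiple row step can be accelerated without giving up its freedom from tuning. For consistent systems, two additional projections recover the bounds of tuned Nesterov acceleration. Nesting logarithmically many sampled equations replaces the second moment $\theta_2/\smin^2$ by the first moment $\theta_1/\smin$, up to logarithmic factors, and the extended method carries this over to arbitrary least-squares problems. For samplers (b)--(d) of Lemma~\ref{lem:samplers}, the first moment is controlled by the nuclear norm for every matrix. For a fixed partition, it is controlled by the diagonal blocks of $(AA^T)^{1/2}$. We have not analyzed rounding errors or performed numerical experiments, and we do not know how many of the logarithmic factors are necessary.

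\section{Appendix}
We prove the statements of Section~\ref{sec:prep}.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
If $A^T\eta=0$, then $\eta^Tr=0$. Thus in all cases $(\eta^Tr)^2/\|A^T\eta\|^2\ge2t\,\eta^Tr-t^2\|A^T\eta\|^2$ for every real $t$. Taking expectations with $t=1/\theta_2$ gives \eqref{eq:decr}. It also shows that $\Theta=\sqrt{\theta_0\theta_2}$ satisfies \eqref{eq:Theta}.

Jensen's inequality gives $\theta_a\ge\|A\|^a$. From $G^2\preceq\|A\|G$ we get $\theta_2\le\|A\|\theta_1\le\theta_1^2$. From $\eta^TG\eta\le\|G^0\eta\|\|G\eta\|$ we get $\theta_1\le\sqrt{\theta_0\theta_2}$, and from $G^0\preceq G^2/\smin^2$ we get $\theta_0\le\theta_2/\smin^2$.

Finally, let $r=Aw$ with $0\ne w\in\Rc(A^T)$. Then $\E\|G^0\eta\|^2\ge\|r\|^2\ge\smin^2\|w\|^2$, whereas $(\eta^Tr)^2/\|A^T\eta\|^2\le\|w\|^2$. Hence $\Theta\ge\smin$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:samplers}]
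In each case $\E\eta=r$ by direct calculation.

(a) We have $\E[\eta^TG^a\eta]=\sum_ip_i^{-1}r_{\Ic_i}^T(G^a)_{\Ic_i,\Ic_i}r_{\Ic_i}$, which gives the first inequality. The second is immediate for $a=0,2$. For $a=1$ it follows from $w^TGw\le\|w\|\|A^Tw\|$, applied to vectors supported on $\Ic_i$. For the claim about $\Theta$, the left side of \eqref{eq:Theta} is at most $\sum_i\|r_{\Ic_i}\|^2/p_i$. The expectation on its right side is at least $\sum_ip_i\|r_{\Ic_i}\|^2/\|A_{\Ic_i,:}\|^2$. Zero blocks are omitted from both sums, since their residuals vanish.

(b) The Gaussian fourth moment formula gives $\E[\eta^TG^a\eta]=\tr(G^a)\|r\|^2+2r^TG^ar$.

(c) Here $\E[\eta^TG^a\eta]=\|r\|^2\sum_{i:\,r_i\ne0}(G^a)_{ii}\le\tr(G^a)\|r\|^2$.

(d) By (a), $\theta_1\le m\max_i(QGQ^T)_{ii}$. Each $m(QGQ^T)_{ii}$ has the distribution of $\chi^TG\chi$, where $\chi$ is a vector of independent signs. Let $t=1/(4\|A\|_*)$, and let $g$ be an independent standard normal vector. Using $\cosh c\le e^{c^2/2}$, we obtain
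\[
 \E\,e^{t\chi^TG\chi}=\E\,e^{\sqrt{2t}\,g^TG^{1/2}\chi}\le\E\,e^{tg^TGg}
 =\prod_i(1-2t\sigma_i)^{-1/2}\le\sqrt2 .
\]
Markov's inequality and a union bound over the $m$ rows finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AMR}]
Monotonicity follows from \eqref{eq:pyth}. Put $r_k=b-Ax^{(k)}$, $f_k=\E\|x^{(k)}-\xo\|^2$ and $\kappa=\Theta/\smin\ge1$. Define
\[
 w_k=\binom{k+h-1}{h-1},\qquad W_k=\sum_{j\le k}w_j=\binom{k+h}{h}.
\]
The $w_k$ are nondecreasing and $t_k=w_k/W_k$. Therefore $W_kz^{(k)}=\sum_{j\le k}w_jx^{(j)}$ and $W_kv^{(k)}=A^Tq_k$, where $q_k=\sum_{j\le k}w_jG^0\eta_j$.

Each of the three projections supplies one fact. The first, with \eqref{eq:Theta}, gives $\E\|G^0\eta_k\|^2\le\Theta^2(f_k-f_{k+1})$. The second gives $\|x^{(k+1)}-\xo\|\le\|z^{(k)}-\xo\|$. The third gives $q_k^Tr_{k+1}=0$. Set
\[
 V_k=\sum_{j\le k}w_j^2(f_j-f_{j+1})+w_k^2f_{k+1}.
\]
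Given the past, $G^0\eta_j$ has mean $r_j$, which is orthogonal to $q_{j-1}$. Hence
\[
 \E\|q_k\|^2=\sum_{j\le k}w_j^2\,\E\|G^0\eta_j\|^2\le\Theta^2V_k .
\]
The martingale $M_k=\sum_{j\le k}w_j(G^0\eta_j-r_j)$ also satisfies $\E\|M_k\|^2\le\Theta^2V_k$. Since $W_k(b-Az^{(k)})=q_k-M_k$, the second fact and \eqref{eq:errres} yield
\begin{equation}\label{eq:fV}
 f_{k+1}\le4\kappa^2V_k/W_k^2 .
\end{equation}

Now $V_0=f_0$ and $V_{k+1}-V_k=(w_{k+1}^2-w_k^2)f_{k+1}$. In particular, $V_k\le w_k^2f_0$. From $w_{k+1}/W_k=h/(k+1)$ and $w_k/w_{k+1}=(k+1)/(k+h)$ we get $w_{k+1}^2-w_k^2\le2h^3W_k^2/(k+1)^3$. Let $k_0=\lfloor3\kappa h\rfloor$. For $k\ge k_0$, inequality \eqref{eq:fV} gives
\[
 V_{k+1}\le\Big(1+\frac{8\kappa^2h^3}{(k+1)^3}\Big)V_k\le\Big(1+\frac h{k+1}\Big)V_k=\frac{W_{k+1}}{W_k}V_k .
\]
Thus $V_k\le w_{k_0}^2f_0W_k/W_{k_0}$ for $k\ge k_0$. Using \eqref{eq:fV} again, together with $3\kappa h\le k_0+h\le4\kappa h$, we find
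\[
 f_{k+1}\le\frac{4\kappa^2h^2}{(k_0+h)^2}\,\frac{W_{k_0}}{W_k}f_0
 \le f_0\prod_{i=1}^h\frac{k_0+i}{k+i}\le\Big(\frac{4\kappa h}{k+1}\Big)^hf_0 .
\]
For $k<k_0$ the last bound follows from $f_{k+1}\le f_0$. The final assertion of the theorem follows from $4e<11$.
\end{proof}

\end{document}
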